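# A Superlinear Lower Bound for Deterministic Comparison-Based Maximization of Bounded Pseudo-Boolean Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A real-valued function on $\{0,1\}^n$ is $k$-bounded if it is a polynomial of degree at most $k$. For constant $k$, such a function with $m$ non-zero Fourier coefficients can be recovered, and hence maximized, with $O(m\log n)$ evaluations. Many evolutionary algorithms, however, only ask which of two strings is fitter. We show that no nearly linear bound holds for deterministic algorithms of this kind. Even for $k=2$, and even when the linkage graph is known and has at most $m$ hyperedges, they need $\Omega(m^{5/4}/\log^7 m)$ comparisons in the worst case over arbitrary coefficients. The same bound holds for finding a maximum cut in a known graph with $m$ edges and unknown positive weights. For linear optimization over a set system on $d$ elements, where $\widetilde O(d^2)$ comparisons are known to suffice, we obtain a deterministic lower bound of $\Omega(d^{5/4}/\log^4 d)$. The proof constructs many search problems that share their coefficients but cannot be searched in parallel. The corresponding question for bounded-error randomized algorithms remains open.

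## 1 Introduction

A *pseudo-Boolean function* maps $\{0,1\}^n$ to the reals. It is *$k$-bounded* if it is a sum of functions of at most $k$ bits each. Its *linkage graph* has a non-empty set of bits as a hyperedge if, in every expression of the function as a sum, some summand depends on all of those bits. A *comparison algorithm* repeatedly chooses two strings $x,x'$ and learns the sign of $f(x)-f(x')$. We study how many comparisons are needed to find a maximizer of $f$. Computation between comparisons is free.

Bounded functions are a standard model of fitness landscapes, and linkage is learned mainly in order to optimize them. With exact function values, the cost of doing so is well understood. Building on the linkage test of Heckendorn and Wright [HW04], Choi, Jung, and Kim [CJK08] gave a randomized algorithm that finds the $m$ non-zero Fourier coefficients with $O(m\log n)$ evaluations for constant $k$. Their bound does not depend on the sizes of the coefficients. Bshouty and Mazzawi [BM10] showed that a fixed list of $O(m\log n/\log m)$ evaluations suffices.

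These methods add and subtract function values, which selection by tournament or by rank cannot do. Doerr and Winzen [DW14] studied this restriction and found a class of linear functions for which it raises the cost from $O(\log n)$ to $\Theta(n)$. That cost is still linear in the number of coefficients. One might therefore hope that, once the linkage is known, nearly linearly many comparisons always suffice. For deterministic algorithms this is false.

**Theorem 1** *For every sufficiently large $m$, there is a linkage graph $H$ with at most $m$ hyperedges, all of order at most two, with the following property. Any deterministic comparison algorithm that maximizes every function with linkage graph $H$ makes $\Omega(m^{5/4}/\log^7 m)$ comparisons on some such function.*

In contrast, $m+1$ fixed evaluations determine any of these functions. Order two is the smallest possible, since a linear function is maximized with one comparison per bit. The bound carries over to a classical problem.

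**Corollary 2** *For every sufficiently large $m$, there is a graph with at most $m$ edges on which finding a maximum cut under unknown positive edge weights requires $\Omega(m^{5/4}/\log^7 m)$ comparisons of cuts, for any deterministic algorithm in the worst case.*

Cohen-Addad et al. [CDG+25] consider a more general problem. A family $\mathcal F$ of subsets of a $d$-element set is known, the elements have unknown real weights, and a lightest member of $\mathcal F$ must be found by comparing members. Adapting the inference method of [KLMZ17], they give an algorithm with $O(d\log^2 d\,\log|\mathcal F|)$ comparisons, and they note that the techniques of [KLM19] derandomize it. We show that a deterministic bound of this form must contain a polynomial factor in $\log|\mathcal F|$.

**Theorem 3** *Let $d$ be sufficiently large and $\log^3 d\le h\le\sqrt d$. There is a family of at most $2^h$ subsets of a $d$-element set for which any deterministic algorithm needs $\Omega(d\sqrt h/\log^4 d)$ comparisons in the worst case. For $h=\sqrt d$, this is $\Omega(d^{5/4}/\log^4 d)$.*

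To our knowledge, no lower bound of the form $d^{1+c}$ with $c>0$ was known for this problem. Counting outputs cannot give one, because the answer has only $d$ bits.

These results come from one construction. A *term* is a conjunction of literals, viewed as a $0/1$-valued function, and its *width* is the number of its literals. The empty term is the constant $1$. From now on we minimize, which is equivalent after a change of sign.

**Theorem 4** *Let $s\ge2$ and $r\ge s^2$ be powers of two, and let $\ell=\log(2sr)$. There are a set $\mathcal T$ of $O(s^2r\ell^3)$ terms of width at most $4\ell$ on at most $6s^2\ell$ bits, and a class $\mathcal C$ of at most $2^{2s^4\ell}$ integer linear combinations of these terms, with the following property. Any deterministic comparison algorithm that minimizes every function in $\mathcal C$ makes more than $s^3r/2$ comparisons on one of them.*

The idea is as follows. An optimal string contains $s^2$ *passwords*, which have to be learned one phase at a time. In each phase the password lies behind $s^2$ *doors*, one for each of $s^2$ *windows*. Opening a door takes a search among about $r$ keys. The password can also be reached through a *bypass*, which takes a search among about $sr$ keys.

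A string uses the same window in every phase and may use $s$ bypasses. If the algorithm makes $sr/2$ comparisons in a phase, it can search at most $s$ doors thoroughly, and the adversary blocks those doors. Some window is then blocked at most $s$ times in total, so a string that passes every phase still exists.

The difficulty is to express $s^4$ doors with only about $s^2r$ terms. Many doors must share coefficients, and shared coefficients would normally let one comparison test many doors at once. We prevent this by placing the door of window $a$ and phase $p$ on register $a+p$. This diagonal arrangement allows the other doors to be hidden behind larger summands.

Several ingredients are familiar. Hidden keys and lexicographic weights appear in the Needle, LeadingOnes, and BinaryValue functions of black-box complexity [DJW06]. Singling out one of many points with a quadratic is the convex position argument used for active learning lower bounds [Das04]. The averaging over windows resembles lower bounds for deterministic prediction with expert advice [LW94].

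Section 2 fixes notation. Section 3 constructs $\mathcal C$, and Section 4 proves Theorem 4. Section 5 derives the other three results. Section 6 discusses related query models, and Section 7 concludes.

## 2 Preliminaries

Logarithms are to base two. We write $\langle N\rangle=\{0,\dots,N-1\}$, and $[A]$ denotes the indicator of a condition $A$.

### 2.1 Lexicographic Sums

Let $L_1,\dots,L_q$ be integer-valued functions on a finite set. We call them *levels*. Their *lexicographic sum* is
$$F=\sum_{i=1}^q W^{q-i}L_i,$$
where $W\ge2$ is an integer larger than twice every $|L_i(x)|$. The sign of $F(x)-F(x')$ is the sign of the first non-zero difference $L_i(x)-L_i(x')$, and it is zero if there is none. We say that $x$ and $x'$ *tie* at a level if it has the same value on both.

### 2.2 Registers and Linkage

A *register* is a block of bits read as a binary integer. For a register $v$ and a constant $c$, let $\delta(v,c)$ be the Hamming distance between their binary expansions. If $v$ has at most $\ell$ bits, the following hold.

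- Both $v$ and $\delta(v,c)$ are integer combinations of the constant $1$ and the bits of $v$. These at most $\ell+1$ terms do not depend on $c$.
- The function $[v=c]$ is a single term.
- The function $[v<c]$ is a sum of at most $\ell$ terms, one for each possible highest bit at which $v$ and $c$ differ.

Write a 2-bounded function as a multilinear polynomial. A pair $\{u,v\}$ is a hyperedge of its linkage graph exactly when the coefficient of $x_ux_v$ is non-zero. A singleton is a hyperedge exactly when the function depends on that bit.

## 3 A Class of Hard Functions

### 3.1 Construction

Fix $s,r,\ell$ as in Theorem 4, and put $P=s^2$. A string consists of the following registers.

| Register | Range | Index | Role |
|---|---|---|---|
| $j$ | $\langle P\rangle$ | | the window |
| $y_e$ | $\langle 2r\rangle$ | $e\in\langle 2P\rangle$ | guess of a door key |
| $t_i$ | $\langle P\rangle$ | $i\in\langle s\rangle$ | phase in which bypass $i$ is used |
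| $z_i$ | $\langle 2sr\rangle$ | $i\in\langle s\rangle$ | guess of a bypass key |
| $u_p$ | $\langle 2s\rangle$ | $p\in\langle P\rangle$ | selects bypass $u_p$ if $u_p<s$, and the door otherwise |
| $g_p$ | $\langle 2sr\rangle$ | $p\in\langle P\rangle$ | guess of a password |

There are $4s^2+2s+1\le6s^2$ registers, each of at most $\ell$ bits.

The *data of phase* $p\in\langle P\rangle$ consist of:

- a password $\sigma_p\in\langle 2sr\rangle$;
- a non-zero bypass key $b_{p,i}\in\langle 2sr\rangle$ for each $i\in\langle s\rangle$;
- for each window $a\in\langle P\rangle$, either a non-zero door key $c_{p,a}\in\langle 2r\rangle$ or the symbol $c_{p,a}=\bot$, in which case door $(p,a)$ is *blocked*.

The key $b_{p,i}$ *belongs to* the register $z_i$, and the key $c_{p,a}$ belongs to $y_{a+p}$. The data are *admissible* if the keys belonging to any one register are distinct and at most $s$ doors are blocked in each phase.

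Put $N=4sr+1$. For registers $t,v$, a constant $a$, and a key $c$, define
$$K(t,v;a,c)=[t=a]\,v+[v=c]\bigl(N(t-a)^2-c\bigr).$$
We call the second summand the *needle*. For $c=\bot$, we omit the needle and set $\delta(v,\bot)=1$. There are two cases for the value of $K$.

- If $t=a$, then $K=0$ when $v=c$, and $K=v$ otherwise.
- If $t\ne a$, then $K>2sr$ when $v=c$, and $K=0$ otherwise.

Given admissible data, let $F$ be the lexicographic sum of the following levels, in the order listed.

**Initial levels.** These are $[j=a]\,y_e$ for all $0\le e<a<P$.

**Levels of phase $p$,** for $p=0,\dots,P-1$ in turn.

1. For $i=0,\dots,s-1$ in turn:
   - **(A)** $\;[u_p=i]\,\bigl(1-[t_i=p]\bigr)\,(1+g_p)$
   - **(B)** $\;K(t_i,z_i;p,b_{p,i})$
   - **(C)** $\;[u_p=i]\,[t_i=p]\;\delta(z_i,b_{p,i})\,(1+g_p)$
2. For $a=0,\dots,P-1$ in turn:
   - **(D)** $\;[j<a]\;\delta(g_p,\sigma_p)\,(1+y_{a+p})$
   - **(E)** $\;K(j,y_{a+p};a,c_{p,a})$
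   - **(F)** $\;[u_p\ge s]\,[j=a]\;\delta(y_{a+p},c_{p,a})\,(1+g_p)$
3. For every register $v$, in a fixed order:
   - **(G)** $\;\delta(g_p,\sigma_p)\,(1+v)$

Let $\mathcal C$ be the class of these functions $F$. The number of choices of data is at most
$$(2r)^{P^2}(2sr)^{(s+1)P}\le 2^{2s^4\ell}.$$

Informally, levels (A), (C), and (F) hide the password until a key is found. Levels (D) hide the doors of later windows until the password is found, and levels (G) hide all later phases.

### 3.2 Basic Properties

**Lemma 5** *For admissible data, every minimizer of $F$ has $g_p=\sigma_p$ for all $p$.*

**Proof:** All levels are non-negative, and the levels (G) of phase $p$ vanish only if $g_p=\sigma_p$. It therefore suffices to exhibit a string on which every level vanishes.

At most $sP$ doors are blocked, so some window $a$ is blocked in at most $s$ phases. Call these phases $p_0,p_1,\dots$, and define a string as follows.

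- Set $j=a$, and set $g_p=\sigma_p$ for all $p$.
- For each phase $p_i$, set $u_{p_i}=i$, $t_i=p_i$, and $z_i=b_{p_i,i}$.
- For every other phase $p$, set $u_p=s$ and $y_{a+p}=c_{p,a}$.
- Set all remaining registers to zero.

The initial levels vanish because $y_e=0$ for $e<a$. Levels (A), (C), and (F) vanish because the selected door or bypass has the correct entries. Levels (D) and (G) vanish because the passwords are correct.

Now consider a level $K(t,v;a',c)$ of type (B) or (E). If $t=a'$, then $v$ is $0$ or $c$. If $t\ne a'$, then $v$ is $0$ or a key of another phase belonging to the same register, so $v\ne c$ by admissibility. The level vanishes in both cases. ∎

**Lemma 6** *There is a set $\mathcal T$ of $O(s^2r\ell^3)$ terms of width at most $4\ell$, independent of the data, such that every $F\in\mathcal C$ is an integer combination of $\mathcal T$.*

**Proof:** Each level involves at most four registers, which gives the bound on the width. A product of terms is a term or is identically zero.

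First leave out the needles. There are $O(s^4)$ levels. The indicator $[u_p\ge s]$ is a single bit. By Section 2.2, each level is an integer combination of $O(\ell^3)$ terms that do not depend on the data. Together these levels use $O(s^4\ell^3)$ terms, which is within the bound since $s^2\le r$.

A needle on $y_e$ is $[y_e=c]$ times a quadratic polynomial in the bits of $j$. For fixed $e$ and $c$, the same set of at most $(\ell+1)^2$ terms serves every phase and window. Likewise, a needle on $z_i$ is $[z_i=c]$ times a quadratic polynomial in the bits of $t_i$. All possible needles therefore use at most
$$(2P\cdot2r+s\cdot2sr)(\ell+1)^2=6s^2r(\ell+1)^2$$
terms. ∎

## 4 An Adversary for Comparison Queries

### 4.1 The Strategy

The *blank version* of a level is obtained by deleting its needle and replacing each factor $\delta(\cdot,\cdot)$ by $1$. Let $F_p$ be the lexicographic sum of the initial levels, the true levels of the phases before $p$, and the blank levels of phase $p$. The function $F_p$ depends only on the data of the phases before $p$.

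A string *misses* phase $p$ if
$$g_p\ne\sigma_p,\qquad y_{j+p}\ne c_{p,j},\qquad z_i\ne b_{p,i}\ \text{ for all } i.$$
The middle condition concerns only the door of the string's own window. The string may contain the keys of any other doors.

The adversary in Figure 1 answers with $F_p$ during phase $p$. It then chooses the data of that phase so that all strings just compared miss it.

> **for** $p$ from $0$ to $P-1$:
>
> 1. Answer the next $sr/2$ comparisons according to $F_p$, or fewer if the algorithm halts. Let $X_p$ be the set of strings in these comparisons.
> 2. For each window $a$, block door $(p,a)$ if at least $r$ strings of $X_p$ have $j=a$. Otherwise, choose $c_{p,a}$ different from the values of $y_{a+p}$ in those strings and from all earlier keys belonging to $y_{a+p}$.
> 3. For each $i$, choose $b_{p,i}$ different from the values of $z_i$ in $X_p$ and from all earlier keys belonging to $z_i$.
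> 4. Choose $\sigma_p$ different from the values of $g_p$ in $X_p$ and, if the algorithm has halted, from the value of $g_p$ in its output.

*Figure 1: The adversary.*

### 4.2 Analysis of the Strategy

**Lemma 7** *Every choice in Figure 1 can be made, and the resulting data are admissible.*

**Proof:** We have $|X_p|\le sr$, so at most $s$ doors are blocked in phase $p$. Each register receives at most one key per phase, so it has at most $P-1\le r-1$ earlier keys.

Step 2 excludes at most $2r-2$ of the $2r-1$ non-zero values. Step 3 excludes at most $sr+r-1$ of the $2sr-1$ non-zero values. Step 4 excludes at most $sr+1$ of $2sr$ values. A value remains in each case, and the keys belonging to one register are distinct by construction. ∎

The next lemma shows that the shared coefficients reveal nothing.

**Lemma 8** *Let the data be admissible, and let $x$ and $x'$ both miss phase $p$. Then $F(x)-F(x')$ and $F_p(x)-F_p(x')$ have the same sign.*

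**Proof:** We may assume that $x\ne x'$ and that the strings tie at all levels before phase $p$, since $F$ and $F_p$ share those levels. Primes denote the registers of $x'$. We prove the following statement for each level of phase $p$.

$(*)$ *If $x,x'$ tie at all earlier blank levels of phase $p$, then their differences at the true and the blank version of this level have the same sign.*

This suffices. Distinct strings differ at some blank level (G), so there is a first blank level at which they differ. By $(*)$, they tie at all true levels before it, and they differ at its true version with the same sign.

We use two observations.

*First, if the strings tie at all blank levels up to and including level (F) for $a=j$, then $g_p=g_p'$.* Indeed, one of these blank levels has the value $1+g_p$ on $x$. It is level (F) for $a=j$ if $u_p\ge s$, and it is level (A) or (C) for $i=u_p$ otherwise. Its value on $x'$ is $0$ or $1+g_p'$, so a tie forces $g_p=g_p'$.

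*Second, consider a level of type (C), (D), (F), or (G).* It has the form $\alpha\,\delta\,\beta$, where $\alpha$ is an indicator and $\beta\ge1$. Its blank version is $\alpha\beta$. Since both strings miss phase $p$, we have $\delta\ge1$ on either string whenever $\alpha=1$ on it. Thus $(*)$ holds if $\alpha$ vanishes on at least one of the strings. If $\alpha=1$ on both, it suffices to show that $\delta$ has the same value on both.

We now check each type of level.

**(A) and (B).** Level (A) equals its blank version. At level (B), the needle vanishes on both strings because they miss phase $p$.

**(C).** If $\alpha=1$ on both strings, then $t_i=t_i'=p$. The tie at the preceding blank level (B) gives $z_i=z_i'$, so the factors $\delta$ agree.

**(F).** If $\alpha=1$ on both strings, then $j=j'=a$. The tie at the preceding blank level (E) gives $y_{a+p}=y_{a+p}'$, so the factors $\delta$ agree.

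**(D) and (G).** If $\alpha=1$ on $x$, then level (F) of window $j$ comes before the present level. The first observation gives $g_p=g_p'$, so the factors $\delta$ agree.

**(E).** Put $e=a+p$. It suffices to show that the needle has the same value on both strings. This is clear if the door is blocked, or if neither $y_e$ nor $y_e'$ equals $c_{p,a}$. By symmetry, assume that $y_e=c_{p,a}$. We show that $j'=j$ and $y_e'=y_e$. Since $x$ misses phase $p$, we have $j\ne a$, and three cases remain.

- *Suppose $j<a$.* The ties at the blank levels (D) give $[j<a']=[j'<a']$ for every $a'\le a$. Taking $a'=j$ and $a'=j+1$ gives $j'=j$. The tie at the blank level (D) for window $a$ then gives $y_e'=y_e$.

- *Suppose $a<j\le e$.* Put $p'=e-j$, so that $0\le p'<p$. Consider the true level (E) of phase $p'$ for window $j$, which also uses the register $y_e$. By admissibility $c_{p',j}\ne c_{p,a}$, so this level has the value $y_e$ on $x$, and $0<y_e<2r$. On a string of any other window, its value is zero or exceeds $2sr$. The tie at this level therefore gives $j'=j$, and then $y_e'=y_e$.

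- *Suppose $j>e$.* The initial level for window $j$ and register $y_e$ has the value $y_e>0$ on $x$. The tie there gives $j'=j$ and $y_e'=y_e$.

This proves $(*)$ for all levels. ∎

**Proof of Theorem 4:** Run a deterministic algorithm against the adversary. By Lemma 7, the resulting data define a function $F\in\mathcal C$. Every string in $X_p$ misses phase $p$, so by Lemma 8 every answer is correct for $F$.

Suppose that the algorithm makes at most $P\cdot sr/2=s^3r/2$ comparisons on $F$. It has then halted before Step 4 of the last phase, and its output has $g_{P-1}\ne\sigma_{P-1}$. By Lemma 5, the output is not a minimizer. The bounds on $\mathcal T$, on $\mathcal C$, and on the number of bits were proved in Section 3. ∎

## 5 From Terms to Set Systems and Quadratic Functions

### 5.1 Set Systems

**Proof of Theorem 3:** Let $s$ be the largest power of two not exceeding $\sqrt h/\log d$. Let $r$ be the largest power of two not exceeding $cd/(s^2\log^3 d)$, where $c>0$ is a small absolute constant.

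For large $d$, the assumptions on $h$ give $s\ge2$ and $s^4\le d/\log^4 d$. Hence $r\ge s^2$ and $\ell\le\log d$. Theorem 4 then uses at most $d$ terms, if $c$ is small enough, and at most $6s^2\ell\le h$ bits.

Take $\mathcal T$ as the ground set, padded with unused elements, and let $\mathcal F$ consist of the sets $S_x=\{T\in\mathcal T:T(x)=1\}$. If $F=\sum_T\lambda_TT$, then $S_x$ has weight $F(x)$ under the weights $\lambda_T$. An algorithm for $\mathcal F$ therefore minimizes every function in $\mathcal C$. It needs more than $s^3r/2=\Omega(d\sqrt h/\log^4 d)$ comparisons. ∎

### 5.2 Reduction to Order Two

It is standard to lower the degree by adding auxiliary bits and penalizing incorrect values. Here more care is needed, because an algorithm may compare two strings with equal non-zero penalties. The following reduction ensures that it gains nothing by doing so.

**Lemma 9** *Let $\mathcal T$ be a set of $d$ terms of width at most $w$ on $n$ bits. There is a linkage graph $H$ with $O(n+dw^2)$ hyperedges, all of order at most two, with the following property. Any comparison algorithm that minimizes all functions with linkage graph $H$ yields one that minimizes all integer combinations of $\mathcal T$, with no more comparisons. The reduction is deterministic.*

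**Proof:** Let $T\in\mathcal T$ have literals $\xi_1,\dots,\xi_q$, where $q\ge2$. Introduce bits $\alpha_i,\beta_i$ for $2\le i\le q$, used only for $T$. Put $\alpha_1=\xi_1$, and define the affine functions
$$E_{T,i}=\alpha_{i-1}+\xi_i-2\alpha_i-\beta_i\qquad(2\le i\le q).$$
For each assignment of the original bits, exactly one assignment of the new bits makes all $E_{T,i}$ vanish. In that assignment, $\alpha_q$ equals the value of $T$.

Put $o_T=\alpha_q$, and let $V_T$ consist of the $q$ original bits of $T$ and its $2q-2$ new bits. For a term of width at most one, put $o_T=T$ and introduce no bits. Let $H$ consist of all singletons and all pairs contained in some $V_T$.

Given $F=\sum_T\lambda_TT$, let $\widetilde F$ be the lexicographic sum of the following levels:

1. $E_{T,i}^2$, for all $T$ and $i$;
2. $E_{T,i}\cdot v$, for all $T$, $i$, and bits $v\in V_T$;
3. $\sum_T\lambda_To_T$;
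4. $\sum_{e\in H}\prod_{v\in e}v$.

Every non-constant monomial of $\widetilde F$ corresponds to a hyperedge of $H$. By the last level, the monomial of each hyperedge has a coefficient congruent to $1$ modulo the base $W$. Thus the linkage graph of $\widetilde F$ is exactly $H$. At a minimizer of $\widetilde F$, all $E_{T,i}$ vanish and the original bits minimize $F$.

It remains to simulate a comparison of two strings $\tilde x,\tilde x'$ with original parts $x,x'$. The levels in items 1, 2, and 4 are known. If the strings differ at a level in item 1 or 2, no query is needed.

Suppose that they tie at all of these levels. We claim that, for every $T$,
$$o_T(\tilde x)-o_T(\tilde x')=T(x)-T(x').$$
If all $E_{T,i}$ vanish on $\tilde x$, then by item 1 they vanish on $\tilde x'$, and the claim follows. Otherwise, some $E_{T,i}$ is non-zero on both strings. The ties in item 2 then force the strings to agree on all of $V_T$, so both sides are zero.

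The difference at item 3 is therefore $F(x)-F(x')$, and one comparison gives its sign. If it is zero, the known last level decides. ∎

**Proof of Theorem 1:** Apply Lemma 9 to Theorem 4 with $r=s^2$. The graph $H$ has $O(s^4\log^5 s)$ hyperedges, and more than $s^5/2$ comparisons are needed. Choose $s$ to be a power of two of order $(m/\log^5 m)^{1/4}$, small enough that $H$ has at most $m$ hyperedges. The lower bound is $\Omega(m^{5/4}/\log^{25/4}m)$, which implies the stated bound. ∎

**Proof of Corollary 2:** Take $H$ from Theorem 1 with at most $m/6$ hyperedges, and let $f$ have linkage graph $H$. Write $f$ in the variables $\chi_v=(-1)^{x_v}$. Add a variable $\chi_0\in\{-1,1\}$, and replace each $\chi_v$ by $\chi_0\chi_v$. Up to an additive constant, $f$ becomes $\sum_{uv\in E}J_{uv}\chi_u\chi_v$, where the edge set $E$ is known and $|E|\le m/6$.

Give each vertex $v$ a twin $\bar v$, and add
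$$W\sum_{uv\in E}(\chi_u+\chi_{\bar u}+\chi_v+\chi_{\bar v})^2,\qquad W>2\sum_{uv\in E}|J_{uv}|.$$
The result has positive coefficients on the edges of a fixed graph with at most $m$ edges. Minimizing it is the same as finding a maximum cut with these coefficients as weights.

The added sum vanishes when all twins have opposite signs, so every maximum cut gives a minimizer of $f$. A comparison of two cuts is decided by the known sum of squares or, if that ties, by one comparison for $f$. Theorem 1 now applies. ∎

## 6 Remarks on Other Query Models

**Rankings.** A ranking-based algorithm [DW14] learns the rank of each new string among all strings queried so far. Binary search simulates $Q$ such queries with $O(Q\log Q)$ comparisons. Our bounds therefore hold for deterministic ranking-based algorithms with the loss of one logarithmic factor.

**Very small error.** Theorem 3 also bounds the worst-case number of comparisons of randomized algorithms with error probability at most $2^{-h^2}$. In its proof, $|\mathcal C|\le2^{2s^4\ell}<2^{h^2}$. Some choice of the random bits is therefore correct on all of $\mathcal C$, and Theorem 4 applies. The argument does not extend to constant error, since a randomly chosen door is rarely blocked.

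**Unknown linkage.** If the linkage graph is not given and $k\ge3$, a simple hidden-key argument applies to randomized algorithms as well.

**Proposition 10** *For constant $k\ge3$, there is a class of $k$-bounded functions on $n$ bits, each with $O(n^2)$ non-zero Fourier coefficients, on which any randomized comparison algorithm with success probability at least $1/2$ needs $\Omega(n^k)$ comparisons in the worst case.*

**Proof:** Let $|x|$ be the number of ones in $x$. For a $k$-set $S$, take the lexicographic sum of the levels
$$(|x|-k)^2,\qquad (|x|-k)x_i\ \ (1\le i\le n),\qquad \sum_{i}2^{i-1}x_i-2^n\prod_{i\in S}x_i .$$
This function has at most $1+n+\binom n2+2^k$ non-zero Fourier coefficients. Its only minimizer is the indicator string $1_S$.

Distinct strings tie at the first $n+1$ levels only if both have exactly $k$ ones. The product therefore affects only comparisons involving $1_S$. Fix the random bits, and run the algorithm for at most $Q$ comparisons with the product omitted. It compares or outputs at most $2Q+1$ strings, and it can succeed on $S$ only if $1_S$ is among them. For uniformly random $S$, the success probability is at most $(2Q+1)/\binom nk$. ∎

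This proposition relies on the large number of possible locations of one monomial. In Theorem 1, all monomials are known in advance.

## 7 Conclusion

We have shown that deterministic algorithms can need polynomially more comparisons than evaluations to maximize a quadratic pseudo-Boolean function, even when its linkage graph is known. Their cost can be polynomially superlinear in the number of unknown coefficients. The same holds for weighted maximum cut and for linear optimization over set systems.

The hard functions use exponentially large coefficients, and the adversary adapts to the algorithm's choices. We do not know whether $5/4$ is the right deterministic exponent, or whether bounded-error randomized algorithms can always attain a nearly linear bound when the linkage is known.
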